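# Symbolic Numeric Planning with Patterns: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Cardellini, Giunchiglia and Maratea that the pattern encoding of a linear numeric planning problem is correct and, for suitable patterns, is complete and dominates the rolled-up and relaxed-relaxed-∃ encodings. As printed in their 2024 paper, the correctness claim is false, and we give a counterexample with one action. After one further precondition check is added to the pattern and rolled-up encodings, we prove the whole theorem with no new hypothesis on the problem or the pattern. The check removes exactly the models that do not describe executable sequences. For the formulas as printed, the same proof gives completeness and domination under the original hypotheses. It also gives correctness, provided no precondition of a rollable action mixes a variable the action increments with one it overwrites. The proof is self-contained and treats a repeated action as one ordinary action.

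## Introduction

In planning as satisfiability (Kautz and Selman 1992), the existence of a plan with $n$ steps is expressed by a formula, and encodings are compared by the number of steps they need. The rolled-up encoding $\Pi^R$ (Scala et al. 2016) lets a step repeat an action. The relaxed-relaxed-∃ ($R^2\exists$) encoding $\Pi^<$ (Balyo 2013; Bofill, Espasa, and Villaret 2017) lets a step execute actions in a fixed order. Cardellini, Giunchiglia, and Maratea (2024), henceforth CGM, combine the two in the pattern encoding $\Pi^\prec$. Their main result, Theorem 2, consists of a correctness claim, a completeness claim and three domination claims.

CGM give a proof sketch. Correctness is an induction whose step is referred to the proof of Proposition 3 of Scala et al. Each domination claim has its own translation of models, whose verification is left to the reader. Completeness is derived from that of $\Pi^R$, which in turn rests on that of a fourth encoding.

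In this paper, we replace these arguments by one description of the models. For a fixed $k$, rolling an action $a$ for $k$ times is itself an ordinary action, which we call a *block*. A model of one step of the pattern encoding is exactly an execution of one block per position of the pattern. Correctness then concerns a single action. The other four claims all follow from the fact that the block with $k=0$ does nothing. No external result is used.

The correctness claim cannot be proved as printed, because it is false. The printed formulas test a numeric precondition at the first and last repetitions of an action, and it may fail at the second. We therefore treat two variants together: the *published* one, and an *amended* one which also tests the second repetition. We prove *(i)* all five claims for the amended variant; *(ii)* the four claims other than correctness for the published variant, with domination understood as implication between satisfiability statements; and *(iii)* correctness of the published variant when the pattern has no *mixed* action, as defined below. In both variants we fill an evident omission in the printed $R^2\exists$ formulas.

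The ingredients have a history. Blocks are macro-actions (Fikes, Hart, and Nilsson 1972). The closed form for a repeated action and the testing of preconditions at endpoints come from Scala et al. (2016). Treating the first iteration of a loop with resets separately is familiar in loop acceleration (Gonnord and Halbwachs 2006). That non-interfering actions can be executed in any order is standard, see, e.g., (Rintanen, Heljanko, and Niemelä 2006). Pattern planning is developed further in (Cardellini 2024; Cardellini and Giunchiglia 2025a,b; Cardellini, Giunchiglia, and Maratea 2026). We have not been able to consult the proofs in these later works, so our comparison is with the 2024 paper, and we claim no priority for the additional test.

After the preliminaries, we introduce blocks, describe the three encodings in terms of them, and prove the theorem. We then show that the amendment loses no valid plan. The counterexample serves as our running example.

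## Preliminaries

A *numeric planning problem* $\Pi=\langle V_B,V_N,A,I,G\rangle$ has finite sets $V_B$ of Boolean variables, $V_N$ of rational variables and $A$ of actions, an initial state $I$, and goal formulas $G$. A *state* $s$ gives a value to each variable in $V=V_B\cup V_N$, and hence a value $s(e)$ to each expression $e$. A *condition* is $v=\top$ or $v=\bot$ with $v\in V_B$, or $\psi\unrhd0$, where $\psi$ is a linear expression over $V_N$ (constant term allowed) and $\unrhd\in\{\ge,>,=\}$. Goals are propositional combinations of conditions.

An *action* $a$ has a set $\mathrm{pre}(a)$ of conditions and a set $\mathrm{eff}(a)$ of effects $v:=e$, at most one for each variable. Here $e$ is $\top$ or $\bot$ if $v\in V_B$, and a linear expression otherwise. We write $a(s)$ for the state obtained by applying the effects, whether or not the preconditions hold. Thus $a(s)(v)=s(e)$ if $v:=e\in\mathrm{eff}(a)$, and $a(s)(v)=s(v)$ if $a$ does not assign $v$.

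For a sequence $\alpha=b_1;\dots;b_m$ of actions, not necessarily from $A$, we write $s\xrightarrow{\alpha}t$ if there are states $s=s_0,\dots,s_m=t$ with
$$s_{i-1}\models\mathrm{pre}(b_i)\quad\text{and}\quad s_i=b_i(s_{i-1})\qquad(1\le i\le m).$$
We then call $\alpha$ *executable* in $s$. A *(valid) plan* is a sequence $\alpha$ over $A$ with $I\xrightarrow{\alpha}t$ for some $t\models G$. The sequence of $k$ copies of $a$ is $a^k$.

A numeric effect of $a$ is a *linear increment*, written $x\mathrel{+}=\delta$, if it is $x:=x+\delta$ and $\delta$ mentions no variable assigned by $a$. Any other numeric effect $y:=e$ is a *general assignment*. It is *simple* if $e$ mentions no variable assigned by $a$. An action is *eligible* for rolling if

1. none of its effects contradicts one of its Boolean preconditions,
2. all its general assignments are simple, and
3. it has a linear increment.

These notions are those of CGM. In addition, we call an eligible action *mixed* if one of its numeric preconditions mentions both a variable that it increments and a variable to which it gives a simple assignment.

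**Example.** *A worker with skill $x$ may take a job when the skill meets a threshold $y$. A job raises the skill by one and sets the threshold to 2. The only action is*
$$\mathtt{job}=\langle\{x-y\ge0\},\ \{x\mathrel{+}=1,\ y:=2\}\rangle,$$
*which is eligible and mixed. Initially $(x,y)=(0,0)$, and the goal is $x=3$. One execution leads to $(1,2)$, where nothing is executable. So there is no plan.*

## Symbolic Planning With Blocks

### Symbolic Planning

An encoding $\Pi^E$ is given by a transition formula $\mathcal T^E$ and a rule that decodes its models into sequences of actions. The formula uses $V$, a primed copy $V'$, action variables (which we call *counters*), and possibly auxiliary variables. Equality between Booleans means equivalence. A model $\mu$ goes *from $s$ to $t$* if $\mu(v)=s(v)$ and $\mu(v')=t(v)$ for all $v\in V$.

The formula $\Pi^E_n$ chains $n$ copies of $\mathcal T^E$ between the initial state and the goal. Different copies share no counter or auxiliary variable. (CGM list the auxiliary variables as state variables, but their primed copies never occur in $\mathcal T^E$.) A model of $\Pi^E_n$ therefore amounts to states $I=t_0,\dots,t_n$ with $t_n\models G$, together with a model of $\mathcal T^E$ from each $t_{j-1}$ to $t_j$. It *yields* the concatenations of the sequences decoded from these $n$ models.

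We use three properties of encodings.

1. $\Pi^E$ is *correct* if $s\xrightarrow{\alpha}t$ whenever $\alpha$ is decoded from a model of $\mathcal T^E$ from $s$ to $t$. Every sequence yielded by $\Pi^E_n$ is then a plan.
2. $\Pi^E$ is *complete* if, whenever $s\xrightarrow{a}t$ with $a\in A$, some model of $\mathcal T^E$ from $s$ to $t$ decodes to $a$. Every plan of length $n$ is then yielded by $\Pi^E_n$.
3. $\Pi^E$ *dominates* $\Pi^F$ if, for every $n$, $\Pi^E_n$ is satisfiable whenever $\Pi^F_n$ is.

For domination it suffices that $\mathcal T^E$ has a model from $s$ to $t$ whenever $\mathcal T^F$ has one. CGM reserve the word for pairs of correct encodings, while we state correctness separately.

### Rolling and Blocks

For an action $a$ and a linear expression $\psi$, obtain $\psi_a[j]$ from $\psi$ by replacing $x$ with $x+(j-1)\delta$ for each linear increment $x\mathrel{+}=\delta$ of $a$, and $y$ with $e$ for each simple assignment $y:=e$ of $a$. Let $\mathrm{chk}(a,k)$ contain, for each numeric precondition $\psi\unrhd0$ of $a$,
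$$\begin{array}{ll}
\psi_a[k]\unrhd0 & \text{in the published variant},\\[2pt]
\psi_a[k]\unrhd0\ \text{ and }\ \psi_a[2]\unrhd0 & \text{in the amended variant}.
\end{array}$$
This is the only difference between the variants. Inside a formula, a set of conditions stands for its conjunction.

The *block* $a\langle k\rangle$ is the following action.

1. $a\langle0\rangle$ has no preconditions and no effects.
2. $a\langle1\rangle=a$.
3. For $k\ge2$, the block is defined only if $a$ is eligible. It is obtained from $a$ by adding the preconditions $\mathrm{chk}(a,k)$ and replacing each linear increment $x\mathrel{+}=\delta$ with $x\mathrel{+}=k\delta$.

**Lemma 1.** *Suppose that $a\langle k\rangle$ is defined, and let $s,t$ be states.*

1. *$a\langle k\rangle(s)$ is the result of applying the effects of $a$ to $s$ for $k$ times.*
2. *If the variant is the amended one, or $a$ is not mixed, then $s\xrightarrow{a\langle k\rangle}t$ if and only if $s\xrightarrow{a^k}t$.*

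*Proof.* The cases $k\le1$ are immediate, so let $k\ge2$. Put $u_0=s$ and $u_j=a(u_{j-1})$. By eligibility, each effect of $a$ is $x\mathrel{+}=\delta$ or $v:=e$, where $\delta$ and $e$ mention no variable assigned by $a$. Hence, for $j\ge1$,
$$u_j(x)=s(x)+j\,s(\delta),\qquad u_j(v)=s(e).$$
Taking $j=k$ proves the first claim. The same equations give
$$u_{j-1}(\psi)=s(\psi_a[j])\qquad(j\ge2).\tag{1}$$

It remains to compare executability. Both sides require $s\models\mathrm{pre}(a)$, so assume this. By eligibility, the Boolean preconditions then hold in every $u_j$. By (1), $a^k$ is executable exactly when each numeric precondition satisfies $s(\psi_a[j])\unrhd0$ for $j=2,\dots,k$. Since $s(\psi_a[j])$ is affine in $j$, the values of $j$ that satisfy this condition form an interval. So it suffices to test $j=2$ and $j=k$, as the amended block does.

If $a$ is not mixed, the test at $2$ follows from the test at $k$. Either $\psi$ has no incremented variable, and $\psi_a[2]=\psi_a[k]$; or it has no simply assigned variable, and $\psi_a[1]=\psi$, so that the interval contains $1$. ∎

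The rest of the proof relates each encoding to one statement about actions $a_1,\dots,a_m$, numbers $k_1,\dots,k_m\in\mathbb N$ and states $s,t$:
$$\text{the blocks } b_i=a_i\langle k_i\rangle\text{ are defined, and }\ s\xrightarrow{\,b_1;\dots;b_m\,}t.\tag{2}$$

### Rolled-up and $R^2\exists$ Encodings

The rolled-up formula $\mathcal T^R$ has a counter $c_a\in\mathbb N$ for each $a\in A$, and the following conjuncts.

1. (pre) $c_a>0\to\mathrm{pre}(a)$ and $c_a>1\to\mathrm{chk}(a,c_a)$.
2. (eff) $c_a>0\to x'=x+c_a\delta$ for each linear increment $x\mathrel{+}=\delta$ of $a$, and $c_a>0\to v'=e$ for each other effect $v:=e$ of $a$.
3. (frame) For each $v\in V$: if $c_a=0$ for every $a$ assigning $v$, then $v'=v$.
4. (mutex) $c_a=0\vee c_b=0$ for distinct $a,b$ such that an effect of $b$ contradicts a Boolean precondition of $a$, or $b$ assigns a numeric variable occurring in $\mathrm{pre}(a)$ or $\mathrm{eff}(a)$.
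5. (amo) $c_a\le1$ if $a$ is not eligible.

A model decodes to $a_1^{k_1};\dots;a_m^{k_m}$ for any enumeration $a_1,\dots,a_m$ of $A$, where $k_i$ is the value of the counter of $a_i$.

Now let $<$ be a total order, listing $A$ as $a_1;\dots;a_m$. Put $\tau_0(v)=v$. Let $\tau_i(v)$ be a new auxiliary variable if $a_i$ assigns $v$, and $\tau_{i-1}(v)$ otherwise. Extend $\tau_i$ to expressions and conditions by substitution. The $R^2\exists$ formula $\mathcal T^<$ has counters $c_i\in\{0,1\}$ and the following conjuncts.

1. (pre) $c_i=1\to\tau_{i-1}(\mathrm{pre}(a_i))$.
2. (eff) $c_i=1\to\tau_i(v)=\tau_{i-1}(e)$ and $c_i=0\to\tau_i(v)=\tau_{i-1}(v)$, for each effect $v:=e$ of $a_i$.
3. (frame) $v'=\tau_m(v)$ for each $v\in V$.

A model with counter values $k_i$ decodes to $a_1^{k_1};\dots;a_m^{k_m}$. CGM's wording of (eff) does not mention linear increments. We include them, since otherwise the new copy of an incremented variable would not be tied to its previous value.

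**Lemma 2.** *In either variant, let $\mu$ be a model from $s$ to $t$ of $\mathcal T^<$, with $a_1;\dots;a_m$ the order $<$, or of $\mathcal T^R$, with $a_1;\dots;a_m$ any enumeration of $A$. Then (2) holds, where $k_i$ is the value of the counter of $a_i$.*

*Proof.* In each case we write down the intermediate states.

For $\mathcal T^<$, put $s_i(v)=\mu(\tau_i(v))$, so that $s_0=s$. The three groups of conjuncts say, respectively, that $s_{i-1}\models\mathrm{pre}(b_i)$, that $s_i=b_i(s_{i-1})$, and that $s_m=t$.

For $\mathcal T^R$, the blocks are defined by (amo). By (pre), $s\models\mathrm{pre}(b_i)$. By (eff), $t(v)=s(e)$ for every effect $v:=e$ of $b_i$. Put
$$s_i(v)=\begin{cases}t(v)&\text{if one of }b_1,\dots,b_i\text{ assigns }v,\\ s(v)&\text{otherwise.}\end{cases}$$
Then $s_0=s$, and $s_m=t$ by (frame). If $k_i=0$, then $s_i=s_{i-1}$, as required.

Let $k_i>0$. By (mutex), no earlier block assigns a numeric variable occurring in $b_i$. Also by (mutex), an earlier block that assigns a Boolean variable $v$ of $\mathrm{pre}(b_i)$ gives it the required value, in which case $t(v)=s(v)$. So $s_{i-1}$ agrees with $s$ on every variable that $b_i$ reads. Hence $s_{i-1}\models\mathrm{pre}(b_i)$, and each effect $v:=e$ of $b_i$ writes $s_{i-1}(e)=s(e)=t(v)$. That is, $b_i(s_{i-1})=s_i$. ∎

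### Pattern Encoding

A *pattern* is any finite sequence ${\prec}=a_1;\dots;a_m$ over $A$, possibly empty or with repetitions. It is *complete* if it contains every action. A total order on $A$ is *compatible* with $\prec$ if, read as a sequence, it is a subsequence of $\prec$.

Each position $i$ has a counter $c_i\in\mathbb N$. Put $\sigma_0(v)=v$ and
$$\sigma_i(v)=\begin{cases}
\sigma_{i-1}(v)&\text{if }a_i\text{ does not assign }v,\\
\sigma_{i-1}(v)\vee c_i>0&\text{if }a_i\text{ has the effect }v:=\top,\\
\sigma_{i-1}(v)\wedge c_i=0&\text{if }a_i\text{ has the effect }v:=\bot,\\
\sigma_{i-1}(v)+c_i\,\sigma_{i-1}(\delta)&\text{if }a_i\text{ has the linear increment }v\mathrel{+}=\delta,\\
\text{a new auxiliary variable}&\text{if }a_i\text{ has a general assignment }v:=e.
\end{cases}$$
Again $\sigma_i$ extends by substitution, leaving counters untouched. The formula $\mathcal T^\prec$ has the following conjuncts.

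1. (pre) $c_i>0\to\sigma_{i-1}(\mathrm{pre}(a_i))$ and $c_i>1\to\sigma_{i-1}(\mathrm{chk}(a_i,c_i))$.
2. (eff) $c_i>0\to\sigma_i(v)=\sigma_{i-1}(e)$ and $c_i=0\to\sigma_i(v)=\sigma_{i-1}(v)$, for each general assignment $v:=e$ of $a_i$.
3. (amo) $c_i\le1$ if $a_i$ is not eligible.
4. (frame) $v'=\sigma_m(v)$ for each $v\in V$.

A model with counter values $k_i$ decodes to $a_1^{k_1};\dots;a_m^{k_m}$.

**Example (cont'd).** *Take the complete pattern $\mathtt{job}$, with counter $c$ and auxiliary variable $z$. The published $\mathcal T^\prec$ is the conjunction of*
$$\begin{array}{ll}
c>0\to x-y\ge0,&c>1\to x+(c-1)-2\ge0,\\
c>0\to z=2,&c=0\to z=y,\\
x'=x+c,&y'=z.
\end{array}$$
*It is satisfied by $x=y=0$, $c=x'=3$ and $z=y'=2$. So the published $\Pi^\prec_1$ is satisfiable although there is no plan. Indeed, $x-y$ would take the values $0,-1,0$ before the three repetitions, and only the first and last are tested. The amended formula adds $c>1\to x-1\ge0$, which rejects this model.*

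The example refutes item 1 of CGM's Theorem 2 as printed. The same values satisfy the published $\Pi^R_1$, so on this problem no correct encoding can dominate the published $\Pi^R$. This is why we amend both encodings. The example concerns the definitions printed by CGM; we make no claim about the original formulation of Scala et al. or about any implementation.

**Lemma 3.** *In either variant, $\mathcal T^\prec$ has a model from $s$ to $t$ with counter values $k_1,\dots,k_m$ if and only if (2) holds.*

*Proof.* Give $V$, $V'$ and the counters the values $s$, $t$ and $k_i$. Then (amo) says that the blocks are defined, so assume that they are. Each pair of formulas in (eff) defines one auxiliary variable from $s$, the counters and the auxiliary variables of earlier positions. Hence exactly one extension $\mu$ of these values satisfies (eff).

Put $s_i(v)=\mu(\sigma_i(v))$, so that $s_0=s$. If $k_i=0$, all five cases in the definition of $\sigma_i$ give $s_i(v)=s_{i-1}(v)$. If $k_i>0$, they give, respectively,
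$$s_{i-1}(v),\qquad\top,\qquad\bot,\qquad s_{i-1}(v+k_i\delta),\qquad s_{i-1}(e).$$
In both cases $s_i=b_i(s_{i-1})$. The remaining conjuncts, (pre) and (frame), say that $s_{i-1}\models\mathrm{pre}(b_i)$ for all $i$ and that $s_m=t$. This is (2). ∎

We can now prove the main result, with the items numbered as in CGM's Theorem 2.

**Theorem 1.** *Consider any numeric planning problem $\Pi$ and any pattern $\prec$. Use the same variant, published or amended, for all encodings.*

1. *The encoding $\Pi^\prec$ is correct in the amended variant. It is correct in the published variant if no action of $\prec$ is mixed.*
2. *The encoding $\Pi^{\prec;a}$ dominates $\Pi^\prec$ for each $a\in A$.*
3. *The encoding $\Pi^\prec$ is complete whenever $\prec$ is complete.*
4. *It dominates $\Pi^R$ whenever $\prec$ is complete.*
5. *It dominates $\Pi^<$ for each total order $<$ compatible with $\prec$.*

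*Proof.* For item 1, a model gives (2) by Lemma 3, and Lemma 1 replaces each block $a_i\langle k_i\rangle$ with $a_i^{k_i}$.

Inserting blocks $a\langle0\rangle$ does not affect (2). So Lemma 3 gives the following: *if (2) holds for a subsequence of a pattern, then the transition formula of the pattern has a model from $s$ to $t$, with the given counter values on the subsequence and $0$ elsewhere.* Each remaining item is a choice of subsequence.

| Item | Given, from $s$ to $t$ | Subsequence | Why (2) holds |
|---|---|---|---|
| 2 | a model of $\mathcal T^\prec$ | $\prec$, inside ${\prec};a$ | Lemma 3 |
| 3 | an execution of $a\in A$ | one occurrence of $a$, with value 1 | $a\langle1\rangle=a$ |
| 4 | a model of $\mathcal T^R$ | the first occurrence of each action | Lemma 2 |
| 5 | a model of $\mathcal T^<$ | $<$ | Lemma 2 |

In item 3 the resulting model decodes to $a$, which proves completeness. In the other items it has the same endpoints as the given model, which proves domination. ∎

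Lemmas 1 and 2 also show that $\Pi^<$ is always correct, and that $\Pi^R$ is correct if it is amended or no action is mixed. So in the amended variant, domination holds in CGM's narrower sense as well. For problems without mixed actions, their theorem holds for the published variant. These include all problems whose numeric effects are linear increments, and their two-robot example.

## Analysis of the Amendment

The proof of Theorem 1 is finished. We now show that the amendment does not weaken it: the added test rejects only models that a correct encoding must reject.

**Theorem 2.** *Let $E$ be $R$ or a pattern $\prec$. Let $\mu$ be a model of the published $\mathcal T^E$ from $s$ to $t$, and let $\alpha$ be decoded from $\mu$. Then $\alpha$ is executable in $s$ if and only if $\mu$ satisfies the amended $\mathcal T^E$. Consequently, the amended $\Pi^E_n$ yields exactly the valid plans yielded by the published $\Pi^E_n$.*

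*Proof.* One direction is the correctness of the amended encodings. For the other, let $\alpha=a_1^{k_1};\dots;a_m^{k_m}$ be executable in $s$, and take the states $s_i$ from the proof of Lemma 2 or Lemma 3. By the first part of Lemma 1, the execution of $\alpha$ reaches $a_i^{k_i}$ in the state $s_{i-1}$.

If $k_i\ge2$, the second repetition of $a_i$ succeeds. By (1), $s_{i-1}(\psi_{a_i}[2])\unrhd0$ for each numeric precondition $\psi\unrhd0$ of $a_i$. For a pattern, this is the added test. For $E=R$, it is equivalent to the added test, because $s_{i-1}$ and $s$ agree on the numeric variables of $a_i$.

For the last claim, take a model of the published $\Pi^E_n$ that yields a valid plan, and consider its steps in order. The first step is executable in $t_0=I$, so it satisfies the amended formula and, by correctness, ends in $t_1$. The same then applies to each later step. Conversely, every amended model is a published model and yields only valid plans. ∎

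Combining the two theorems, if $\prec$ is complete and the published rolled-up encoding yields a valid plan with bound $n$, then the pattern encoding also yields a valid plan with bound $n$, in either variant.

## Conclusions

Once its counters are fixed, one step of the pattern encoding is the execution of a sequence of ordinary actions. Completeness and the three domination claims then follow, under their original hypotheses, by padding a subsequence with empty blocks. Correctness follows because an affine condition that holds at two points holds between them. Those points must in general be the second and the last repetition. The published formulas omit the second, which is harmless without mixed actions. Adding it makes the theorem true for every problem and loses no valid plan.

## References

Balyo, T. 2013. Relaxing the Relaxed Exist-Step Parallel Planning Semantics. In *Proc. ICTAI*.

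Bofill, M.; Espasa, J.; and Villaret, M. 2017. Relaxed Exists-Step Plans in Planning as SMT. In *Proc. IJCAI*.

Cardellini, M. 2024. *Symbolic Pattern Planning*. Doctoral dissertation, Politecnico di Torino.

Cardellini, M.; and Giunchiglia, E. 2025a. Temporal Numeric Planning with Patterns. In *Proc. AAAI*, 26481–26489.

Cardellini, M.; and Giunchiglia, E. 2025b. Pushing the Envelope in Numeric Pattern Planning. In *Proc. KR*, 762–772.

Cardellini, M.; Giunchiglia, E.; and Maratea, M. 2024. Symbolic Numeric Planning with Patterns. In *Proc. AAAI*, 20070–20077. arXiv:2312.09963.

Cardellini, M.; Giunchiglia, E.; and Maratea, M. 2026. Symbolic Pattern Planning. *Artificial Intelligence*.

Fikes, R. E.; Hart, P. E.; and Nilsson, N. J. 1972. Learning and Executing Generalized Robot Plans. *Artificial Intelligence*, 3.

Gonnord, L.; and Halbwachs, N. 2006. Combining Widening and Acceleration in Linear Relation Analysis. In *Proc. SAS*.

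Kautz, H.; and Selman, B. 1992. Planning as Satisfiability. In *Proc. ECAI*.

Rintanen, J.; Heljanko, K.; and Niemelä, I. 2006. Planning as Satisfiability: Parallel Plans and Algorithms for Plan Search. *Artificial Intelligence*, 170.

Scala, E.; Ramírez, M.; Haslum, P.; and Thiébaux, S. 2016. Numeric Planning with Disjunctive Global Constraints via SMT. In *Proc. ICAPS*.
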